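# THE RANGE OF A LIFTED MINIMAL COVER COEFFICIENT FOR ORDINARY AND GUB CONSTRAINED KNAPSACK POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the facets lifted from one minimal cover of a full-dimensional 0-1 knapsack polytope, the coefficient of a given variable varies in a range whose length, called its width, is known to be at most one. The numbers that occur as widths are characterized. Although the coefficients themselves can have any rational fractional part, the widths accumulate only at zero, and the four largest are 1, 1/2, 1/3, and 1/4. A coefficient that does not depend on the lifting sequence can be lowered by at most 1/2 through simultaneous lifting. A width of at least $1/q$ has denominator at most $q^{q-1}$, and denominators exponential in $q^{1/7}$ do occur. Deciding whether a width reaches a fixed rational level in $(0,1]$ is NP-complete, whereas deciding whether it is positive is $\Sigma_2^p$-complete. The results extend to GUB (generalized upper bound) constrained knapsack polytopes, provided that the cover inequality is a facet of the restricted polytope and that the coefficients in each GUB set are measured relative to its heaviest variable.

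**Key words.** knapsack polytope, minimal GUB covers, simultaneous lifting, coefficient bounds, balanced collections

**AMS subject classifications.** 90C10, 90C27, 68Q17

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be partitioned into GUB sets $N_i$, $i\in M$, and define the polytope

$$\text{GUBKP}=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\ge b,\ \ \sum_{j\in N_i}x_j\le 1\ \ \forall\, i\in M\Big\},$$

with integer data satisfying $0<a_j\le b$. The *ordinary* knapsack polytope is the case in which every $N_i$ is a singleton. In each $N_i$, fix a *key* index $j(i)$ having the largest $a_j$. Let $K$ be a nonempty union of GUB sets, let $\overline K=N-K$, let $\overline K_+$ be the set of keys in $\overline K$, and put $\bar b=b-\sum_{j\in\overline K_+}a_j$. We assume throughout that

$$\text{GUBKP is full-dimensional, and } 0<\bar b\le a_j\ \ \forall\, j\in K.\tag{1}$$

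In the terminology of Sherali and Lee [16], $K$ is then a minimal GUB cover, and $\sum_{j\in K}x_j\ge1$ is a facet once the keys in $\overline K$ are fixed at one. In the ordinary case, the second condition in (1) says only that $K$ is a minimal cover. A *lifted facet* is a facet of GUBKP of the form

$$\sum_{j\in K}x_j+\sum_{j\in\overline K}\pi_jx_j\ \ge\ 1+\sum_{j\in\overline K_+}\pi_j.\tag{2}$$

Using the transformation of Johnson and Padberg [7], we define its *normalized coefficients* by $\gamma_j=\pi_j$ for a key, and $\gamma_j=\pi_{j(i)}-\pi_j$ for any other $j\in N_i\subseteq\overline K$. Thus $\gamma=\pi$ in the ordinary case. The *width* $\Delta_t$ of an index $t\in\overline K$ is the difference between the largest and the smallest value of $\gamma_t$ over all lifted facets.

For the ordinary knapsack polytope, Balas [1] and Balas and Zemel [2] confine each lifted coefficient between integer bounds that differ by at most one. Balas and Zemel also show that sequential lifting produces exactly the lifted facets having integer coefficients. Nemhauser and Vance [10] describe such facets by means of independent sets and treat GUB constraints. Sherali and Lee [16] characterize the facets (2), and in the ordinary case they improve the lower bound of [2] to another integer. Fractional liftings are constructed by Gu, Nemhauser, and Savelsbergh [5], Letchford and Souli [9], and Prasad et al. [14]. Hartvigsen and Zemel [6] and Chen and Zhu [4] study the complexity of testing a given inequality. Our concern is how far the lower bound can ultimately be raised. That is, which numbers between zero and one are widths? To our knowledge, this question has not been considered before.

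In §2, we express the width exactly through a family of linear programs. In §3, we characterize the widths by a condition on subset sums modulo one. We use this in §4 to prove our main result: only finitely many widths exceed any positive number, however many variables there are. We also determine the four largest widths and bound the growth of the denominators from both sides. Finally, §5 treats computation, where hardness already appears for the ordinary knapsack polytope.

## 2. An exact lower bound on a lifted coefficient.

For a vector $v$, write $v(A)=\sum_{j\in A}v_j$. We abbreviate $A\cup\{j\}$ as $A+j$. Let $K$ consist of $k$ GUB sets, and let $\mu_h$ be the sum of the $h$ largest key coefficients in $K$, with $\mu_0=0$. Define

$$f(\theta)=\max\{h:\mu_h<\bar b+\theta\}\qquad\text{for }0\le\theta\le\mu_k-\bar b.$$

This function is nondecreasing, and $f(0)=0$. For $j\in N_i\subseteq\overline K$, put $w_j=a_j$ if $j=j(i)$, and $w_j=a_{j(i)}-a_j$ otherwise. Call $A\subseteq\overline K$ *admissible* if it meets each GUB set at most once and $\bar b+w(A)\le\mu_k$. Subsets of admissible sets are admissible, and so are all singletons, by full dimensionality.

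A choice of at most one variable from each GUB set in $\overline K$ can be recorded by a set $A$. From $N_i$, the set $A$ receives nothing if the key is chosen, receives $j$ if a nonkey $j$ is chosen, and receives $j(i)$ if nothing is chosen. The choice extends to a feasible solution exactly when $A$ is admissible, and the least possible value of $x(K)$ is then $f(w(A))+1$. Since (2) reads $x(K)\ge1+\gamma(A)$ for this choice, (2) is valid if and only if $\gamma(A)\le f(w(A))$ for all admissible $A$. Now put

$$u_j=f(w_j),\qquad e_j=u_j-\gamma_j,\qquad g(A)=u(A)-f(w(A)).$$

The valid inequalities (2) then correspond to the points of

$$P=\{e\in\mathbb R^{\overline K}:\ e(A)\ge g(A)\ \text{ for all admissible }A\}.$$

The function $g$ is integer valued and vanishes on the empty set and on singletons. Its other essential property comes from the argument behind the bounds of [1], [2].

**PROPOSITION 2.1.** *If $A$ and $B$ are disjoint and $A\cup B$ is admissible, then*

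$$g(A\cup B)\le g(A)+g(B)+1.\tag{3}$$

*Proof.* Let $p=f(w(A))$ and $r=f(w(B))$. We must show that $f(w(A\cup B))\ge p+r-1$, which is clear if $r=0$. Otherwise, $\bar b+w(A)>\mu_p$, and $w(B)>\mu_r-\bar b\ge\mu_{r-1}$ by (1). Therefore

$$\mu_k\ge\bar b+w(A\cup B)>\mu_p+\mu_{r-1}\ge\mu_{\min\{p+r-1,\,k\}}.$$

Hence $p+r-1<k$, and the assertion follows. □

The polyhedron $P$ lies in the nonnegative orthant, which is also its recession cone. Its vertices are thus componentwise minimal, and each minimal point is a convex combination of vertices. At a minimal point, each $j$ belongs to a set $A$ with $e(A)=g(A)$. By (3) and the monotonicity of $f$, this gives

$$0\le e_j\le g(A)-g(A-j)\le\min\{1,u_j\}.\tag{4}$$

Sherali and Lee [16, Prop. 4.2] prove under (1) that an inequality (2) with a positive right-hand side is a facet if and only if its coefficient vector is a vertex of the polyhedron of valid coefficient vectors. By (4), every vertex has $\gamma\ge0$, and so has a positive right-hand side. Conversely, a facet (2) cannot be the average of two distinct valid inequalities (2). Hence *the lifted facets correspond exactly to the vertices of $P$*.

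For an admissible set $S$, define

$$\nu(S)=\min\{e(S):\ e\in\mathbb R^S,\ \ e(A)\ge g(A)\ \ \forall\, A\subseteq S\}.\tag{5}$$

Any feasible solution of (5) can be *completed* to a minimal point of $P$ without raising its coordinates. First set $e_j=1$ outside $S$. This gives a point of $P$, because $g(A)\le g(A\cap S)+|A-S|$ by (3). Then lower each coordinate in turn as far as possible. Completion preserves integrality.

Fix $t\in\overline K$. Whenever $t\notin S$ and $S+t$ is admissible, put $\delta(S)=g(S+t)-\nu(S)$.

**PROPOSITION 2.2.** *Over the lifted facets, the largest value of $\gamma_t$ is $u_t$ and the smallest is $u_t-\Delta_t$, where*

$$\Delta_t=\max_S\,\delta(S)\in[0,1].\tag{6}$$

*Proof.* Completing the solution $e_t=0$ for $S=\{t\}$ gives a minimal point, and hence some vertex, with $e_t=0$. So $\Delta_t$ is the largest value of $e_t$ at a vertex, and it is at most one by (4). At any vertex, some set $S+t$ is binding, and then $e_t=g(S+t)-e(S)\le\delta(S)$.

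Conversely, given $S$, complete an optimal solution of (5). The resulting minimal point has $e(S)\le\nu(S)$, and so $e_t\ge\delta(S)$. Some vertex therefore satisfies $e_t\ge\delta(S)$ as well. □

In the ordinary case, the lower bound of [16, eq. (43)] is $u_t-\max_S\{g(S+t)-g(S)\}$. It amounts to keeping only the constraint $A=S$ in (5).

*Example 2.1.* Consider the ordinary constraint

$$8x_1+8x_2+8x_3+3x_4+3x_5+3x_6+7x_7\ge24,$$

with $K=\{1,2,3\}$ and $t=7$. Here $f(\theta)=\lceil\theta/8\rceil$, every $u_j$ equals 1, and all subsets of $\overline K$ are admissible. For $S\subseteq\{4,5,6\}$, we obtain the following values.

| Size of $S$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $g(S)$ | 0 | 0 | 1 | 1 |
| $\nu(S)$ | 0 | 0 | 1 | 3/2 |
| $g(S+t)$ | 0 | 0 | 1 | 2 |

The bound of [16] is $\pi_7\ge0$, while the exact bound is $\pi_7\ge1/2$. It is attained by the facet $x_1+x_2+x_3+\frac12(x_4+x_5+x_6+x_7)\ge3$. Every sequential lifting, being integral, has $\pi_7=1$.

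## 3. Widths and subset sums modulo one.

An optimal solution of (5) has a strong arithmetic structure when $S$ is suitably chosen.

**PROPOSITION 3.1.** *Suppose that $\Delta=\Delta_t>0$. Let $S$ be minimal under inclusion subject to $\delta(S)=\Delta$, and let $e$ be optimal in* (5). *Then every proper subset $A$ of $S$ satisfies*

$$g(A+t)\ \le\ e(A)\ \le\ g(A+t)+1-\Delta.\tag{7}$$

*Proof.* The upper bound holds for all $A\subseteq S$, since by (3),

$$e(A)=e(S)-e(S-A)\le g(S+t)-\Delta-g(S-A)\le g(A+t)+1-\Delta.$$

For the lower bound, let $R\subseteq S$ be any minimal set with $e(R)<g(R+t)$. It suffices to prove that $R=S$. Note that $R\ne\emptyset$. Put $\sigma=e(R)-g(R+t)+\Delta$. Then $\sigma\ge0$, because $e(R)\ge\nu(R)$ and $\delta(R)\le\Delta$.

Take any nonempty $A\subseteq R$, and let $B=R-A$. The minimality of $R$ gives $e(B)\ge g(B+t)$, so

$$g(A)+g(B+t)\le e(R)<g(R+t).$$

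As $g$ is integer valued, $g(A)+g(B+t)+1\le g(R+t)$. Combining this with the upper bound on $e(B)$, we get

$$e(A)=e(R)-e(B)\ge e(R)-g(B+t)-1+\Delta\ge g(A)+\sigma.$$

Thus the constraint of every nonempty subset of $R$ has slack at least $\sigma$. Lowering one coordinate in $R$ by $\sigma$ shows that $\nu(R)\le g(R+t)-\Delta$. Hence $\delta(R)=\Delta$, and $R=S$ by the choice of $S$. □

**COROLLARY 3.2.** *We have $\Delta_t=1$ if and only if some lifted facet with integer coefficients has $\gamma_t\ne u_t$.*

*Proof.* Sufficiency follows from (4). If $\Delta_t=1$, then (7) and $e(S)=g(S+t)-1$ show that the vector $e$ of Proposition 3.1 is integral. Its completion is a 0-1 vector with $e_t=1$. Being a convex combination of vertices that lie in the unit cube, this vector is itself a vertex. □

Let $\mathcal W$ be the set of all widths, taken over all instances satisfying (1) and all $t$. Write $\operatorname{fr}(\theta)=\theta-\lfloor\theta\rfloor$. Given a finite family of reals $(v_j)_{j\in S}$, call $A\subseteq S$ *integral* if $v(A)$ is an integer. For $0<\Delta<1$, we call the family a *$\Delta$-pattern* if

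- (P1) $\operatorname{fr}(v(S))=1-\Delta$;
- (P2) $\operatorname{fr}(v(A))\le1-\Delta$ for all $A\subseteq S$;
- (P3) there are multipliers $y_A\ge0$ on the integral sets such that $\sum_{A\ni j}y_A=1$ for every $j\in S$.

Condition (P3) says that the integral sets contain a balanced collection in the sense of Shapley [15].

To turn patterns into knapsack constraints, we use the following *uniform instances*. Let $J\ne\emptyset$, and let integers $0<d_j<\bar b\le a$ be given for $j\in J$. Take an ordinary knapsack constraint in which $K$ has $|J|+1$ variables with coefficient $a$, the set $\overline K=J$ has coefficients $a-d_j$, and $b=\bar b+\sum_{j\in J}(a-d_j)$. Then (1) holds, and all subsets of $J$ are admissible. Moreover, $f(\theta)=\lceil(\bar b+\theta)/a\rceil-1$, so that every $u_j=1$ and

$$g(A)=1+\Big\lfloor\frac{d(A)-\bar b}{a}\Big\rfloor.\tag{8}$$

**PROPOSITION 3.3.** *A number $\Delta\in(0,1)$ belongs to $\mathcal W$ if and only if a $\Delta$-pattern exists. In that case, $\Delta$ is a width for an ordinary knapsack polytope.*

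*Proof.* If $\Delta=\Delta_t$, take $S$ and $v=e$ from Proposition 3.1. Then $e(S)=g(S+t)-\Delta$ gives (P1), and (7) gives (P2). An optimal dual solution of (5) satisfies $y\ge0$ and $\sum_{A\ni j}y_A=1$. It is supported on sets with $e(A)=g(A)$, which gives (P3).

Conversely, take a $\Delta$-pattern, with its terms reduced modulo one into $[0,1)$, and let $r$ be the integer $v(S)+\Delta$. Add an index $t$ with $v_t=0$. Choose rationals $v'_j>v_j$, $j\in S+t$, that sum to $r$. The increments are positive and total $\Delta$, so (P2) gives

$$\lfloor v'(A)\rfloor=\lfloor v(A)\rfloor\quad\text{for every proper subset }A\text{ of }S+t.$$

In particular, $0<v'_j<1$. Let $a=\bar b$ be a common denominator of the $v'_j$, and form the uniform instance with $d_j=av'_j$. By (8), $g(A)=\lfloor v'(A)\rfloor$.

For a proper subset $A$ of $S$, we have $g(A+t)=g(A)$, so $\delta(A)\le0$. For $S$ itself, $v$ is feasible in (5), and every feasible $e$ satisfies

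$$e(S)=\sum_A y_A\,e(A)\ge\sum_A y_A\,v(A)=v(S).$$

Hence $\delta(S)=r-v(S)=\Delta$, and $\Delta_t=\Delta$ by (6). □

*Example 3.1.* For an integer $q\ge2$, take $2q-1$ copies of $1/q$. Equal multipliers on the subsets of size $q$ give (P3), so $1/q\in\mathcal W$. Also $1\in\mathcal W$, by the uniform instance with $d=(1,1)$ and $a=\bar b=2$.

*Example 3.2.* Not every positive width is a unit fraction. Take four copies of $-5/39$, three of $-12/39$, and three of $18/39$. Their sum is $-2/39$. Describe a subset by the numbers $(k_1,k_2,k_3)$ of copies that it uses. The subsets of types $(3,2,0)$, $(0,3,2)$, and $(3,0,3)$ are integral, and

$$39\,(4,3,3)=27\,(3,2,0)+21\,(0,3,2)+25\,(3,0,3).$$

Dividing by 39 and spreading each multiplier evenly over the subsets of its type gives (P3).

Condition (P2) can fail only if $-5k_1-12k_2+18k_3\equiv-1\pmod{39}$. Reduction modulo 3 forces $k_1=2$. Then $3k_3-2k_2$ must be $-5$ or $8$, which is impossible for $0\le k_2,k_3\le3$. Hence $2/39\in\mathcal W$.

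## 4. The set of attainable widths.

A $\Delta$-pattern can have arbitrarily many terms. However, a shortest one has few distinct values, and its minimal integral sets are small. This yields the main result.

**PROPOSITION 4.1.** *Let $\Delta\in\mathcal W$ be positive, and let $q=\lfloor1/\Delta\rfloor$.*

(i) *The number $\Delta$ is rational, with denominator at most $q^{q-1}$.*

(ii) *If $\Delta>1/4$, then $\Delta\in\{1,\,1/2,\,1/3\}$.*

*Proof.* We may assume that $\Delta<1$. Take a $\Delta$-pattern with as few terms as possible, reduced modulo one, and fix multipliers $y$ as in (P3). No term is zero, since such a term could be deleted.

(i) First, we bound the number $s$ of distinct values. By (P2), $v_j\le1-\Delta$. Each $j$ lies in an integral set $A$, and (P2) for $A-j$ gives $v_j\ge\Delta$.

Suppose that $0<v_i-v_j<\Delta$. If an integral set $A$ contained $i$ but not $j$, then $A-i+j$ would violate (P2). So every integral set containing $i$ contains $j$. The multipliers at $i$ and at $j$ both sum to one, and hence every set with $y_A>0$ contains both or neither. Replacing the two terms by their sum then gives a shorter $\Delta$-pattern, a contradiction. The distinct values therefore lie in $[\Delta,1-\Delta]$ and are at least $\Delta$ apart, so that

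$$1\le s\le q-1.\tag{9}$$

Next, call a minimal nonempty integral set an *atom*. Every integral set is a disjoint union of atoms, so (P3) can be satisfied using atoms alone. If $B$ is a nonempty proper subset of an atom $A$, then $\operatorname{fr}(v(B))+\operatorname{fr}(v(A-B))=1$. By (P2), both fractional parts are at least $\Delta$. Now order the elements of $A$, as in the usual pigeonhole argument for zero-sum sequences. The $|A|$ nonempty initial sums are pairwise at distance at least $\Delta$ on the circle $\mathbb R/\mathbb Z$. Hence

$$|A|\le q\quad\text{for every atom }A.\tag{10}$$

Let $\tau(A)\in\mathbb Z^s$ count how often each value occurs in $A$. By (P3), $\tau(S)$ lies in the span of the count vectors of the atoms. Write $\tau(S)=\sum_{l=1}^p z_l\,\tau(A_l)$, where $A_1,\dots,A_p$ are atoms with linearly independent count vectors. Let $D$ be a nonzero $p\times p$ minor of these vectors. By (10) and Hadamard's inequality, $|D|\le q^p\le q^s$. By Cramer's rule, each $Dz_l$ is an integer. Hence

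$$D\,v(S)=\sum_l Dz_l\,v(A_l)$$

is an integer, and so is $D\Delta$, by (P1). The denominator of $\Delta$ is thus at most $q^s\le q^{q-1}$.

(ii) Here $q\in\{2,3\}$, by (9). If $s=1$, the denominator is at most $q$, and $0<\Delta\le1/q$ forces $\Delta=1/q$.

Otherwise $s=2$ and $q=3$. The two values satisfy $\frac14<\alpha<\frac12<\beta<\frac34$. Among sums of one to three terms, only $\alpha+\beta$, $3\alpha$, and $3\beta$ can then be integers. If all atoms are of the first kind, then (P3) shows that $\alpha$ and $\beta$ occur equally often. This makes $v(S)$ an integer, contrary to (P1). So one of the values is a multiple of $1/3$. The other belongs to some atom, and so is also a multiple of $1/3$. Hence $\Delta=1/3$. □

**COROLLARY 4.2.** (i) *For every $\eta>0$, the set $\mathcal W\cap[\eta,1]$ is finite. The four largest members of $\mathcal W$ are $1$, $1/2$, $1/3$, and $1/4$.*

(ii) *If $\gamma_t=u_t$ in every lifted facet with integer coefficients, then $\gamma_t\ge u_t-1/2$ in every lifted facet. In the ordinary case, this applies whenever $\pi_t$ is the same for all lifting sequences.*

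*Proof.* Part (i) follows from Proposition 4.1 and Example 3.1. In (ii), Corollary 3.2 gives $\Delta_t<1$, and so $\Delta_t\le1/2$. In the ordinary case, the integral lifted facets are the sequentially lifted ones [2], and lifting $t$ first gives $\pi_t=u_t$. □

Example 2.1 shows that the constant $1/2$ cannot be improved.

*Remark 4.1.* The normalization of the nonkey coefficients is essential. Let $1\le l<m$, and let $K$ consist of two singletons with coefficient $m+1=\bar b$. Let $\overline K$ consist of a set $J$ of $m$ singletons with coefficient 1, and a GUB set $\{t,s\}$ with $a_t=m+1-l$ and $a_s=m-l$. All nontrivial validity conditions read $\gamma(A)\le1$.

In a lifted facet, $\gamma\ge0$, $\gamma_s=1-\gamma(J)$, and $1-\gamma_t$ is the sum of the $l$ largest $\gamma_j$, $j\in J$. Thus $0\le\pi_s=\gamma_t-\gamma_s\le1-l/m$. The two ends are attained at the minimal points of $P$ having $\gamma_j\equiv0$ and $\gamma_j\equiv1/m$ on $J$, and hence at vertices. So the range of the unnormalized coefficient $\pi_s$ can have any rational length in $(0,1)$.

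Individual coefficients are not discrete either. After $s$ is deleted, $\gamma_j\equiv1/m$ and $\gamma_t=1-l/m$ define a lifted facet of an ordinary knapsack polytope, since the binding sets $J$ and $A+t$, $|A|=l$, determine these values. This facet comes from a $(1,k)$-configuration of Padberg [12].

### 4.1. Widths having large denominators.

We now show that the bound in Proposition 4.1(i) cannot be made polynomial. The construction uses minimum-weight representations of threshold functions. These are studied for majority games by Peleg [13], and are known to be fractional in some cases (see Muroga, Tsuboi, and Baugh [11] and Kurz [8]). Let $\chi^A$ denote the incidence vector of $A$.

**PROPOSITION 4.3.** *Let $J\ne\emptyset$, and let positive weights $c_j$, $j\in J$, have total $C$ and no subset sum in the open interval $(T,T+1)$. Suppose that $\chi^J$ is a nonnegative combination of vectors $\chi^A-\chi^B$ with $c(A)=T+1$ and $c(B)=T$. Then $1/(C+1)\in\mathcal W$.*

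*Proof.* The hypothesis implies that $0\le T\le C-1$. Taking the inner product with $c$ shows that the multipliers sum to $C$. As in the standard reduction of subset sum to partition, add two weights $c_\alpha=C-T$ and $c_\beta=T+1$. We claim that dividing all weights by $C+1$ gives a $1/(C+1)$-pattern.

The new total is $2C+1$, which gives (P1). For (P2), we must exclude subset sums in $(C,C+1)$. Such a subset would contain exactly one of $\alpha$ and $\beta$. Its complement has a sum in the same interval, so we may suppose that it is $A+\alpha$ with $A\subseteq J$. But then $T<c(A)<T+1$, a contradiction.

For (P3), give the multiplier of each pair $(A,B)$ to both $A+\alpha$ and $(J-B)+\beta$, and give multiplier one to $\{\alpha,\beta\}$. All these sets have weight $C+1$, and they cover each index to the extent $C+1$. Rescaling gives (P3), and Proposition 3.3 applies. □

**PROPOSITION 4.4.** *There is a constant $\kappa>0$ such that, for all sufficiently large $q$, some width $\Delta\ge1/q$ has denominator at least $2^{\kappa q^{1/7}}$.*

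*Proof.* For a large integer $m$, let $h$ be the least positive even integer such that $G=4^{h-1}\ge2(m+h+2)^6$. Put $H=4G$, so that $H=O(m^6)$. For $z\in\{0,\dots,2^m-1\}$, define

$$\xi_i=G\cdot\operatorname{fr}\big((-2)^iz/2^m\big),\qquad i=0,\dots,m,$$

and note that $\xi_m=0$. Let $E$ be the set of values in the list

$$0,\quad 1,\,-4,\,16,\dots,(-4)^h,\quad \xi_0,\dots,\xi_{m-1}.$$

Then $E\subseteq[-G,H]$, and $E$ contains $-G$ and $H$. For suitable $l_i\in\{0,1,2\}$, we have

$$(-4)^{i+1}+4\,(-4)^i=0\quad(i<h),\qquad \xi_{i+1}+2\,\xi_i+l_i\,(-G)=0\quad(i<m).\tag{11}$$

Each of these relations expresses zero as a sum of at most five members of $E$, with repetition.

First, we choose an odd $z$ such that no sum of six members of $E$ lies in $(0,1)$. Fix six positions in the list, allowing repeats. Modulo $G$, their sum is $\rho+G\sigma z/2^m$, where the integers $\rho$ and $\sigma$ do not depend on $z$. For uniformly random $z$, the second term is uniform modulo $G$ on the multiples of $G/p$, where $p$ is some power of two. If $p\le G$, it is always an integer. If $p>G$, it falls strictly between two given consecutive integers with probability $(p/G-1)/p<1/G$. There are at most $G/2$ choices of positions, so fewer than half of the values of $z$ fail. Hence some odd $z$ succeeds.

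For each $x\in E$, take $n_x\in\{6,7\}$ items of *type* $x$, each of weight $5H+x$, and let $T=30H$. Five or fewer items weigh at most $T$, and seven or more weigh more than $T+1$. By the choice of $z$, no subset sum lies in $(T,T+1)$.

Next, we verify the remaining hypothesis of Proposition 4.3. Let $\tau(A)\in\mathbb Z^E$ count the types in $A$. Let $\mathcal C$ be the cone generated by the vectors $\tau(A)-\tau(B)$ with $c(A)=T+1$ and $c(B)=T$. Write $\mathbf 1_x$ for the unit vector of type $x$, and put

$$[x]=\mathbf 1_x-\mathbf 1_0,\qquad\langle x\rangle=[x]-x[1].$$

Thus $\langle0\rangle=\langle1\rangle=0$.

Suppose that $x_1+\dots+x_r=0$, where $x_i\in E$ and $0\le r\le5$. Padding these types to six items with zeros gives a set of weight $T$. Using a one in place of one padding zero gives weight $T+1$. Comparing these with the two sets obtained for $r=0$, we find that

$$[1]\pm\sum_{i=1}^r\langle x_i\rangle\in\mathcal C.\tag{12}$$

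Write $\|\omega\|\le\Lambda$ to mean that both vectors $\Lambda[1]\pm\omega$ lie in $\mathcal C$. Since $\mathcal C$ is a convex cone containing $[1]$, such bounds can be added, scaled, and weakened like bounds on a norm. From (11) and (12), upward induction on $i$ gives $\|\langle(-4)^i\rangle\|\le(4^i-1)/3$. Downward induction from $\xi_m=0$ then gives

$$\|\langle\xi_i\rangle\|\le\tfrac12\Big(1+G+\tfrac23(G-1)\Big)\le G.$$

Hence $\|\langle x\rangle\|\le H/3$ for every $x\in E$.

Five items of type $H$ weigh $T$, so $\omega=\mathbf 1_1+5\cdot\mathbf 1_0-5\cdot\mathbf 1_H\in\mathcal C$. For each $x\in E$, we have the identity

$$\mathbf 1_x=\omega+(5H+x-1)[1]+\langle x\rangle+5\langle H\rangle.$$

Since $\|\langle x\rangle+5\langle H\rangle\|\le2H\le5H+x-1$, it follows that $\mathbf 1_x\in\mathcal C$. Therefore $(n_x)_{x\in E}\in\mathcal C$. Averaging the corresponding combination of vectors $\chi^A-\chi^B$ over all permutations within types gives the all-ones vector. By Proposition 4.3, $1/(C+1)\in\mathcal W$, where the total weight is $C=O(m^7)$.

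Finally, take all $n_x=6$, or else change $n_{\xi_0}$ alone to 7. The two totals are dyadic rationals that differ by $5H+Gz/2^m$. As $z$ is odd, one of them has denominator at least $2^m/G$. For that total, the numerator of $1/(C+1)$ is at least $2^m/G$, and its denominator is larger still. Taking $m$ to be a small constant multiple of $q^{1/7}$ proves the assertion. □

*Remark 4.2.* We have not determined the growth rate between the bounds of Propositions 4.1 and 4.4. Nor have we identified the largest width that is not a unit fraction. By Example 3.2 and Corollary 4.2, it exists and lies in $[2/39,\,1/4)$.

## 5. Computing the width for the zero-one knapsack polytope.

The input is now an ordinary knapsack constraint, a minimal cover $K$ satisfying (1), and an index $t\in\overline K$. The membership proofs below apply unchanged with GUB constraints, so both results also hold in that setting. The first depends on the discreteness of $\mathcal W$.

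**PROPOSITION 5.1.** *For each fixed rational $\eta\in(0,1]$, deciding whether $\Delta_t\ge\eta$ is NP-complete.*

*Proof.* By Corollary 4.2, there is a rational $\eta'\in(0,\eta)$ such that no width lies in $(\eta',\eta)$. Let $p$ be the least integer exceeding $n/(\eta-\eta')$. A certificate consists of a set $S\not\ni t$, with $S+t$ admissible, and a feasible solution $e\in\{0,1/p,\dots,1\}^S$ of (5) such that $g(S+t)-e(S)>\eta'$.

A certificate proves that $\Delta_t>\eta'$, and hence that $\Delta_t\ge\eta$. Conversely, if $\Delta_t\ge\eta$, take a vertex of $P$ with $e_t\ge\eta$ and a binding set $S+t$. Rounding the coordinates in $S$ up to multiples of $1/p$ gives a certificate.

To check feasibility, note that $\gamma(A)=u(A)-e(A)$ takes only $O(n^3)$ possible values. Dynamic programming finds the least $w(A)$ for each attained value. Since $f$ is nondecreasing, it suffices to test $\gamma(A)\le f(w(A))$ on these sets.

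For hardness, take a subset sum instance with target $L$ and positive integers $d_j\le L$. Add $d_t=1$, and form the uniform instance with $\bar b=L+1$ and $a=\bar b+\sum_jd_j$. By (8), $g(A)=1$ if $d(A)>L$, and $g(A)=0$ otherwise. If $d(S)=L$ for some $S\not\ni t$, then $\delta(S)=1$. If not, then $g(S+t)=g(S)$ for every $S$, and $\Delta_t=0$. □

**PROPOSITION 5.2.** *Deciding whether $\Delta_t>0$ is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard on instances in which $\pi_t$ is the same for all lifting sequences.*

*Proof.* For membership, guess $S$ and a rational vector $e$ of polynomial size with $e(S)<g(S+t)$, and check the constraints of (5) universally. A basic optimal solution of (5) has polynomial size.

For hardness, we use the following $\Sigma_2^p$-complete problem of Berman et al. [3]. Given nonnegative integer vectors $p$ and $r$ and an integer $T$, is there a binary vector $x$ such that $px+ry\ne T$ for every binary vector $y$? Put $Z=\sum_ip_i+\sum_jr_j$. We may assume that $p$ has at least one entry and that $0\le T\le Z$.

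Let $B_j$, $C_i$, $C'_i$, and $D$ be the successive positive powers of $3Z+4$, with $D$ the largest. Form a list $c$ consisting of the pairs

$$\{B_j,\ B_j+r_j\},\qquad\{C_i,\ C_i+p_i\},\qquad\{C'_i,\ C'_i+p_i\}$$

and the two numbers

$$\alpha=D+\sum_iC'_i+Z-T,\qquad\beta=D+\sum_iC_i+T.$$

Put $L=D+\sum_jB_j+\sum_i(C_i+C'_i)+Z$. No subset sum involves a carry in base $3Z+4$. Each number is less than $L$, and their total is less than $3L$.

Comparing digits shows which sets $S$ have $c(S)=2L$. Such a set consists of $\alpha$, $\beta$, both members of each $B$-pair, and one member of each $C$-pair and each $C'$-pair. If binary vectors $x$ and $x'$ record the latter choices, the only further condition is $px+px'=\sum_ip_i$. Every $x$ occurs, since we may take $x'_i=1-x_i$.

Say that such an $S$ *splits* if it has a subset of sum $L$. By passing to the complement in $S$, we may assume that this subset contains $\alpha$. It then omits $\beta$ and the $C'$-numbers, contains all the chosen $C$-numbers, and contains one member of each $B$-pair. If $y$ records these last choices, the units digit requires $px+ry=T$. Conversely, any such $y$ gives a split. So the given instance is positive exactly when some $S$ with $c(S)=2L$ does not split.

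Now form the uniform instance with $d_j=2c_j$, an additional index $t$ with $d_t=1$, $\bar b=2L$, and $a=2L+1$. By (8),

$$g(A)=\begin{cases}0&\text{if }d(A)<2L,\\ 1&\text{if }2L\le d(A)\le4L,\\ 2&\text{if }d(A)>4L.\end{cases}$$

By parity, $g(S+t)>g(S)$ only when $c(S)=2L$, and then $g(S+t)=2$. If this $S$ splits, then $\nu(S)\ge2$ and $\delta(S)\le0$. If it does not split, then $e_j=c_j/(L+1)$ is feasible in (5) with $e(S)<2$, and so $\delta(S)>0$. Hence $\Delta_t>0$ exactly when the given instance is positive.

Finally, suppose that an integral vertex of $P$ had $e_t=1$. A binding set $S+t$ would satisfy $c(S)=2L$ and $e(S)=1$, so that $e(S-j)=0$ for some $j\in S$. But $c(S-j)>L$ gives $g(S-j)=1$, a contradiction. Thus every sequential lifting has $\pi_t=1$. □

*Remark 5.1.* The lower bound of [16, eq. (43)] is a minimum, over subsets of $\overline K$, of a quantity computable in polynomial time. If some bound of this form were exact on all instances, then deciding whether $\Delta_t>0$ would be in NP. By Proposition 5.2, no such bound exists unless the polynomial hierarchy collapses to NP.
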